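\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\N{{\mathbf N}}
\def\R{{\cal R}}
\def\p{{\mathbf p}}
\def\paths{{\cal P}}
\def\HH{{\cal H}}
\def\eps{\varepsilon}

\begin{document}
\sloppy

\title{The Stability Threshold of Bicriteria Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the sum games of Busch and Kannan, each player $i$ picks a path from a prescribed set and pays $C_i+D_i$, the maximum edge congestion on the path plus its length. These games need not have pure Nash equilibria. We ask how far from equilibrium they can be. The answer is determined by the number $m$ of distinct path lengths available to a player. Let $\varphi_m$ be the positive root of $\varphi^m=\varphi^{m-1}+\cdots+\varphi+1$.
\begin{itemize}
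\item {\em Stability.} If each player has at most $m$ lengths, then every sequence of moves that improve the mover's cost by a factor larger than $\varphi_m$ is finite. Hence a $\varphi_m$-approximate pure equilibrium exists.
\item {\em Instability.} For $m\ge2$ and $1\le\alpha<\varphi_m$, some game with at most $m$ lengths per player has no $\alpha$-approximate pure equilibrium. For each such rational $\alpha$, deciding whether one exists is NP-complete.
\end{itemize}
The exact threshold is therefore the golden ratio for two lengths, $1.839\ldots$ for three lengths, and $2$ for sum games in general.
\end{abstract}

\section{Introduction}

Packets that follow simple paths with congestion $C$ and maximum length $D$ can be delivered in $O(C+D)$ steps \cite{LMR}. With this motivation, Busch and Kannan \cite{BK} introduced two routing games in which a player cares about both its congestion $C_i$ and its length $D_i$. The player's cost is $\max(C_i,D_i)$ in a {\em max game} and $C_i+D_i$ in a {\em sum game}. They showed that max games always have pure Nash equilibria, and they gave a sum game that has none.

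That example is only slightly unstable: it has a routing in which nobody can gain more than a factor $14/13$. On the other hand, the sum and the maximum are within a factor $2$ of each other. So an equilibrium of a max game is a $2$-approximate equilibrium of the corresponding sum game. This leads to the following question.
\begin{quote}
{\em What is the smallest $\alpha$ such that every sum game has a routing in which no player can improve by more than a factor $\alpha$?}
\end{quote}
One might expect an answer close to $1$. All players have unit weight and all edges are identical, so a move changes another player's cost by at most one. We show that the answer is $2$, and that no additive constant in the definition of equilibrium lowers it. In the worst case, nothing is better than replacing the sum by the maximum.

We prove a finer statement. Say that a game has {\em $m$ lengths} if the paths of each player have at most $m$ distinct lengths, which may depend on the player. The $m$-bonacci constant $\varphi_m$ is the positive solution of
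\begin{equation}\label{eq:phi}
\varphi=1+\varphi^{-1}+\cdots+\varphi^{-(m-1)}.
\end{equation}
We have $\varphi_1=1$, $\varphi_2=1.618\ldots$, $\varphi_3=1.839\ldots$, and $\varphi_m$ increases to $2$. The threshold for games with $m$ lengths is exactly $\varphi_m$.

\subsection{Stability}

We show that in a game with $m$ lengths, moves that gain more than a factor $\varphi_m$ cannot form a cycle (Theorem~\ref{thm:upper}). The case $m=1$ is the observation in \cite{BK} that games with equal path lengths stabilize. The proof is short. In a cycle, some player accepts the highest varying congestion in exchange for a much shorter path. It must later return to its long path, and $m$ lengths do not provide enough steps to do so.

\subsection{Instability}

Our main result is the matching lower bound (Theorem~\ref{thm:lower}). We build a network in which a constant number of {\em principal} players are observed by a circuit made of other players. In any approximate equilibrium, the circuit congests the current path of some principal player and leaves another of its paths free. This is a contradiction.

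The difficulty is that simple logic gates produce less congestion than they read, whereas the circuit must produce much more than it reads. We obtain a gain from a gadget, the {\em ladder}, which works for every $\alpha<\varphi_m$. The ladder is unreliable: it turns one symbol into a short list containing that symbol. Moreover, a player pays for each edge it uses, so gates have limited fan-out. We use hashing to make the lists grow only polynomially with the congestion, and sunflowers to pass from information about the principal players as a group to the path of one of them.

The same gates show that deciding existence is NP-complete for each rational factor below the threshold (Theorem~\ref{thm:np}).

\subsection{Related Work}

Routing games with player cost $C_i$ were studied in \cite{BO,BM}. Their stability follows from lexicographic potentials, which are treated in general in \cite{HKM}. For the cost $C_i+D_i$, stability has been recovered by changing the game, so that only paths in the same length class interfere \cite{BK,BKV}. We keep the game and relax the equilibrium.

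The closest work on approximate equilibria is by Feldotto, Leder and Skopalik \cite{FLS16}. Their congestion games with mixed objectives combine an additive latency with a bottleneck cost, and contain sum games as a special case. When all players weigh the two objectives alike, they guarantee a factor equal to the size of the largest strategy. They also exclude factors below $3$ in their general model, using players with different objectives and edges with different cost functions. Neither feature is available in a sum game. In \cite{FLS17} they find tight factors for players who aggregate edge costs with different $L_p$ norms. The analogous question for weighted congestion games is studied in \cite{HKS,CGGPW}. For sum games we know of no earlier lower bound beyond the example in \cite{BK}.

Several of our tools come from elsewhere. Circuits are simulated by congestion games in \cite{SV,CGGPW}, and our hardness proof follows the scheme of \cite{CGGPW}, where a circuit switches an unstable game on or off. Edges that test whether a subset of players agree appear in \cite{FLS16}. Gates with an undetermined third value, and the use of several thresholds to control that value, are as in Pure-Circuit \cite{DFHM}. Sending a symbol as a list is the idea of zero-error list decoding \cite{Elias}. We also use leftover hashing \cite{ILL}, approximate majority \cite{Ajtai}, and the sunflower lemma \cite{ER}.

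\subsection*{Outline of Paper}

Section~\ref{sec:def} fixes notation. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} proves the lower bound and the hardness result. Section~\ref{sec:concl} lists open problems. Two routine probabilistic proofs are in the appendix.

\section{Definitions}\label{sec:def}

We use the model of \cite{BK}. A {\em sum game} $\R=(\N,G,\paths)$ consists of a finite set $\N$ of players, a graph $G$, and for each player $i$ a nonempty set $\paths_i$ of simple paths from its source to its destination. A {\em routing} $\p$ selects one path $p_i\in\paths_i$ for each $i$. The {\em congestion} of an edge is the number of selected paths containing it. Let $C_i(\p)$ be the largest congestion on $p_i$, and let $D_i(\p)$ be the number of edges of $p_i$. The cost of player $i$ is
$$pc_i(\p)=C_i(\p)+D_i(\p).$$

Let $\alpha\ge1$. A change from $p_i$ to $p_i'\in\paths_i$ is an {\em $\alpha$-move} if $pc_i(\p)>\alpha\cdot pc_i(p_i';\p_{-i})$. A routing with no $\alpha$-move is an {\em $\alpha$-Nash-routing}.

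\section{Stability}\label{sec:upper}

\begin{theorem}[Stability at the threshold]\label{thm:upper}
In a sum game with $m$ lengths, every sequence of $\varphi_m$-moves is finite. In particular, the game has a $\varphi_m$-Nash-routing.
\end{theorem}

\begin{proof}
Let $\alpha=\varphi_m$, and suppose that there is a cycle of $\alpha$-moves. Among the edges whose congestion varies along the cycle, let $x$ be the largest congestion attained.

Consider any move of the cycle. Let it change the mover's congestion and length from $(C,D)$ to $(C',D')$. If $C>x$, then the edge attaining $C$ has constant congestion, so it also lies on the new path. Hence $C\le\max(x,C')$ in all cases. From $C+D>\alpha(C'+D')$ we get
\begin{equation}\label{eq:climb}
D'<(D+x)/\alpha.
\end{equation}

Now fix a move that raises the congestion of an edge to $x$. For this move $C'\ge x$, so $C\le C'$, and therefore
\begin{equation}\label{eq:drop}
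D>D'+(\alpha-1)x.
\end{equation}
Follow the same player around the cycle, starting just after this move. Let $D'=a_0<a_1<\cdots<a_r$ be the successive record values of its length. Then $r\le m-1$ and $a_r\ge D$. By (\ref{eq:climb}), $a_{j+1}<(a_j+x)/\alpha$. Using (\ref{eq:phi}),
$$D\le a_r\le D'+x\sum_{j=1}^{m-1}\alpha^{-j}=D'+(\alpha-1)x.$$
This contradicts (\ref{eq:drop}). Since there are finitely many routings, the theorem follows.
\end{proof}

\section{Instability}\label{sec:lower}

Fix $m\ge2$ and $1<\alpha<\beta<\varphi_m$. Let $d_0=0$ and $d_j=\beta^{-1}+\cdots+\beta^{-j}$. Then $\beta d_{j+1}=1+d_j$, and $1+d_{m-1}>\beta$ by (\ref{eq:phi}). So we can fix $0<\eps<1/100$ with
\begin{align}
\alpha(d_{j+1}+3\eps)&<1+d_j\qquad(0\le j\le m-2),\label{eq:rung}\\
\alpha(1+6\eps)&<1+d_{m-1}.\label{eq:top}
\end{align}
Let $b=\lceil5/\eps\rceil$. All constants may depend on these parameters. Every claim about the behavior of a gadget refers to an arbitrary $\alpha$-Nash-routing of a game containing it.

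\subsection{Wires and Gates}

We specify a path by its length and by a set of {\em shared edges}. The shared edges are pairwise node-disjoint, and every player has its own source and destination. A path with $r$ shared edges can be given any length of at least $3r+2$, by joining these edges with new subpaths that no other path uses. A {\em passive} player has only one path. A path has {\em floor} $f$ if it contains an edge that it shares with exactly $\lceil f\rceil$ passive players and nobody else.

The other players come in {\em groups}. Each group is split as evenly as possible into $b$ {\em teams}, numbered $1,\ldots,b$. A {\em wire} consists of one shared edge for each team of each group that reads it. A path {\em writes} the wire if it contains all of these edges. A path {\em reads} the wire if it contains the edge of its player's team. No group both reads and writes the same wire.

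The {\em value} of a wire is the number of players whose selected path writes it. A reader thus meets congestion at least the value, and at most the value plus the size of its team. Every wire is assigned a {\em level} $x$. It is {\em clear} if its value is $0$, and {\em jammed} if its value is at least $x$. It may be neither. We can always lower the level assigned to a wire, since this keeps clear wires clear and jammed wires jammed. Permanently clear and permanently jammed wires are obtained with no writers and with passive writers, respectively.

A {\em signal} is an OR of {\em terms}, where a term is an AND of wires of a common level $x$. The value of a term is the largest value of its wires, or $0$ for an empty term. The value of a signal is the smallest value of its terms. A signal is clear if its value is $0$ and jammed if its value is at least $x$. Thus clear plays the role of true.

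All our constructions obey the following rule.
\begin{quote}
(W) A wire of level $x$ is read by at most $\sqrt x$ groups, each with at most $2x$ players. A gate or ladder of level $x$ reads terms of at most $\sqrt x$ wires.
\end{quote}
A path in a gate or ladder of level $x$ will then have $O(\sqrt x)$ shared edges. For large $x$, it can be given any integer length of at least $\eps x$.

\begin{lemma}\label{lem:gates}
For all large $y$ there are two gates of level $y$, each with one length and with an output wire of level $y$.
\begin{itemize}
\item A {\em buffer} reads a signal. Its output is clear if the input value is at most $y/10$, and jammed if the input value is at least $10y$.
\item An {\em inverter} reads a wire. Its output is jammed if the input is clear, and clear if the input value is at least $10y$.
\end{itemize}
\end{lemma}

\begin{proof}
Each gate is a group of $\lceil y\rceil$ players whose paths have length $\lceil\eps y\rceil$. Its teams, and the teams reading its output, have at most $\eps y$ players. Recall that $\alpha<2$.

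A buffer player has one path with floor $y$ that writes the output. This path costs between $y$ and $2y$. For each term, the player also has a path reading the wires of that term. If the input value is at most $y/10$, some reading path costs less than $y/2$, so nobody writes. If it is at least $10y$, all reading paths cost at least $10y$, so everybody writes.

An inverter player has one path with floor $4y$, which costs between $4y$ and $5y$. Its other path reads the input and writes the output. That path costs at most $2y$ if the input is clear, and at least $10y$ if the input value is at least $10y$.
\end{proof}

\begin{lemma}\label{lem:circuit}
For every $B$ there is $\Lambda$ such that the following holds for all large $x$. A monotone circuit of depth at most $3$ and size at most $x^B$, whose inputs are wires of level $x$, can be simulated by buffers with output wires of level $x/\Lambda$, in this sense:
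\begin{itemize}
\item an output wire is clear if the circuit output is true when exactly the clear inputs are set to true;
\item an output wire is jammed if the circuit output is false when exactly the unjammed inputs are set to true.
\end{itemize}
Each input wire is read by at most one group.
\end{lemma}

\begin{proof}
Pass each input through an identity gate. Replace large fan-in and fan-out by trees of degree at most $x^{1/3}$, and insert identity gates to make the circuit layered. The number of layers can be taken to depend only on $B$. Implement layer $i$ by buffers of level $x/10^i$. Rule (W) holds for large $x$, and both claims follow by induction on the layers.
\end{proof}

\subsection{The Ladder}

The next gadget raises the level. It is the only one in which a player has paths of different lengths.

\begin{lemma}\label{lem:ladder}
There is a constant $T_0$ such that for all large $x$ there is a gadget with $m$ lengths, the {\em ladder} of level $x$, with the following properties. It reads $T_0$ signals $\sigma_v$ of level $x$, writes $T_0$ wires $o_v$ of level $(1+\eps)x$, and satisfies:
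\begin{itemize}
\item[(i)] if $\sigma_u$ is clear and all other input signals are jammed, then $o_u$ is clear;
\item[(ii)] if all input signals are jammed, then some output is jammed.
\end{itemize}
\end{lemma}

\begin{proof}
Fix an integer $t>3bm/\eps$. Index the signals by the grid $V=[t]^{m-2}$, so that $T_0=t^{m-2}$. For $m=2$ the grid is a single point. Let $V_j(v)$ be the set of points that agree with $v$ in all coordinates after the $j$th. Thus $V_0(v)=\{v\}$ and $V_{m-2}(v)=V$. For each axis-parallel line of the grid create $b$ shared {\em line edges}, one for each team number.

For each $v\in V$ there is a group of $\lceil(1+2\eps)x\rceil$ players. The paths of such a player are arranged in {\em rungs} $0,\ldots,m-1$. The paths in rung $j$ have length $\lceil(d_j+\eps)x\rceil$.
\begin{itemize}
\item Rung $0$ is one path, which has floor $x$ and writes $o_v$.
\item For $j\ge1$, rung $j$ has one path for each term of the signal $\bigvee_{u\in V_{j-1}(v)}\sigma_u$. The path reads that term. If $j\le m-2$, it also contains the edge, for the player's team number, of the line through $v$ in direction $j$.
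\end{itemize}
All teams involved have at most $\eps x$ players. So rung $0$ always costs at most $(1+6\eps)x$.

Call rung $j$ of $v$ {\em blocked} if each of its paths costs at least $(1+d_j)x$ when taken. Call it {\em cheap} if each player of the group has a path in it that would cost at most $(d_j+3\eps)x$. Rung $0$ is always blocked, and so is any rung whose signal is jammed. By (\ref{eq:rung}), nobody uses a blocked rung whose next rung is cheap.

(i) We show, for $j=m-1$ down to $1$, that rung $j$ is cheap for every $v\in V_{j-1}(u)$. The signal of this rung includes $\sigma_u$, so it has a term whose wires are all clear. For $j=m-1$ there is no line edge, and we are done.

Let $j\le m-2$, and let $v'\ne v$ lie on the line through $v$ in direction $j$. Then $v'\in V_j(u)\setminus V_{j-1}(u)$. The signal of rung $j$ of $v'$ does not include $\sigma_u$, so that rung is blocked. Rung $j+1$ of $v'$ is cheap by induction. Hence nobody in group $v'$ uses rung $j$. Each edge of the line is therefore used by at most one team, which belongs to $v$, and rung $j$ of $v$ is cheap.

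In particular rung $1$ of $u$ is cheap. So nobody in group $u$ uses rung $0$, and $o_u$ is clear.

(ii) All rungs are blocked. By (\ref{eq:top}), nobody uses rung $m-1$. Every player outside rung $0$ thus uses a line edge. Its cost is at most $\alpha(1+6\eps)x<3x$, so each line edge carries at most $3x$ players. The total number of players outside rung $0$ is at most
$$3x\cdot b(m-2)t^{m-3}<\eps x\,t^{m-2}.$$
Some group has fewer than $\eps x$ of them, and its output has value at least $(1+\eps)x$.
\end{proof}

\subsection{Relays}

An {\em $(\ell,\ell')$-relay} on a finite alphabet $A$ is a gadget with input wires $(w_a)_{a\in A}$ and output wires $(w'_a)_{a\in A}$ that has the following property. Whenever at most $\ell$ inputs are unjammed,
\begin{itemize}
\item at most $\ell'$ outputs are unjammed, and
\item $w'_a$ is clear for every $a$ such that $w_a$ is clear.
\end{itemize}
We first build relays with an arbitrary constant gain on alphabets of constant size.

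\begin{lemma}\label{lem:small}
For all positive integers $s,T$ and all $x\ge x_0(s,T)$, there is a $(1,(4T_0)^s)$-relay on $[T]$ from level $x$ to level $(1+\eps)^sx/10$.
\end{lemma}

\begin{proof}
We describe one stage, which maps signals to signals. Let $(\sigma_a)_{a\in[T]}$ be signals of which at most $\ell$ are unjammed. For every $T_0$-subset $U\subseteq[T]$, build a ladder on $(\sigma_a)_{a\in U}$, with outputs $o_{U,a}$. Define
$$\sigma'_a=\bigvee_{\substack{S\subseteq[T]\setminus\{a\}\\ |S|\le\ell}}\ \ \bigwedge_{\substack{U\ni a\\ U\cap S=\emptyset}}o_{U,a}.$$
Let $I$ be the set of indices of unjammed inputs. If $\sigma_a$ is clear, then the term with $S=I\setminus\{a\}$ is clear by Lemma~\ref{lem:ladder}(i). So $\sigma_a'$ is clear.

Let $Y$ be the set of $a\notin I$ with $\sigma'_a$ unjammed. For each $a\in Y$ choose a set $S_a$ whose term has no jammed wire, and draw arcs from $a$ to $S_a\cap Y$. All out-degrees are at most $\ell$. Hence every subgraph has a vertex of degree at most $2\ell$, and the graph is $(2\ell+1)$-colorable. An independent set $U$ of size $T_0$ would give a ladder with all inputs jammed and no output jammed, contrary to Lemma~\ref{lem:ladder}(ii). So at most $\ell+(2\ell+1)T_0\le4T_0\ell$ of the signals $\sigma'_a$ are unjammed.

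Apply $s$ stages, starting with $\ell=1$, and turn the final signals into wires with buffers. The numbers of groups and wires depend only on $s$ and $T$, so (W) holds for large $x$.
\end{proof}

Rule (W) prevents us from continuing this construction indefinitely from a fixed initial level. The next lemma removes that limitation, by spending part of the gain on fan-out. It uses the following result of Ajtai \cite{Ajtai}, whose proof is recalled in the appendix.

\begin{lemma}\label{lem:maj}
There is a monotone circuit of depth $3$ and size polynomial in $n$ that is true when at least $3/4$ of its $n$ inputs are true, and false when at most $1/4$ are true.
\end{lemma}

\begin{lemma}\label{lem:relay}
There is a positive integer $\kappa$ with the following property. For every $B$, all $x\ge x_0(B)$, all $y\ge x$ and $\ell\ge1$, and every alphabet $A$ with $|A|\le x^B$, there is an $(\ell,\ell y^\kappa)$-relay on $A$ from level $x$ to level $y$. The constant $\kappa$ does not depend on $B$.
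\end{lemma}

\begin{proof}
We will choose $s$ depending on $B$. Put $\ell_0=(4T_0)^s$. Let $T\in[16\ell_0,32\ell_0)$ and $M\in[16\ell,32\ell)$ be powers of two. We first build an $(\ell,8MT)$-relay with constant gain.

If $MT>|A|$, permanently clear outputs suffice. Otherwise let $\HH$ be a pairwise independent family of at most $4|A|^2$ maps $h:A\to[M]\times[T]$. Truncated affine maps over a field of characteristic two give such a family. View $[M]\times[T]$ as $M$ rows of $T$ cells. The relay has three parts.
\begin{enumerate}
\item For each $h$ and each cell $c$, compute the OR of the inputs $w_a$ with $h(a)=c$.
\item For each $h$ and each row, pass these $T$ wires through the relay of Lemma~\ref{lem:small}. Call its output at cell $h(a)$ the {\em vote} of $h$ for $a$.
\item For each $a$, apply the circuit of Lemma~\ref{lem:maj} to the votes for $a$. The result is $w'_a$.
\end{enumerate}

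Assume that at most $\ell$ inputs are unjammed, and let $w_a$ be clear. For all but a fraction $\ell/M\le1/16$ of the maps $h$, no other unjammed input is sent to the row of $h(a)$. These maps give clear votes, so $w'_a$ is clear.

Let $\Gamma_h$ be the set of cells whose outputs in part 2 are unjammed. At most $\ell$ rows receive an unjammed input, and every other row contributes at most $\ell_0$ cells. Hence $|\Gamma_h|\le\ell T+M\ell_0\le MT/8$. Let $Y$ be the set of $a$ with $w'_a$ unjammed, and suppose that it is nonempty. For uniform $a\in Y$ and $h\in\HH$, part 3 gives $\Pr[h(a)\in\Gamma_h]>1/4$. Pairwise independence gives
$$\mathbb E_h\sum_c\Bigl(\Pr_{a\in Y}[h(a)=c]-\frac1{MT}\Bigr)^2\le\frac1{|Y|}.$$
By the Cauchy--Schwarz inequality, $\Pr[h(a)\in\Gamma_h]\le1/8+\sqrt{MT/(8|Y|)}$. Therefore $|Y|<8MT\le2^{13}\ell_0\ell$.

Parts 1 and 3 are implemented by Lemma~\ref{lem:circuit}. Since $MT\le|A|$, their size is bounded by a polynomial in $|A|$ that does not depend on $s$. The whole relay thus multiplies the level by $g=(1+\eps)^s/\Lambda'$, where $\Lambda'$ depends on $B$ but not on $s$. Choose $s\ge13$ so that $g\ge(1+\eps)^{s/2}$. The bound on the number of unjammed wires is multiplied by at most
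$$2^{13}\ell_0\le(8T_0)^s\le g^\kappa,\qquad\text{where }\kappa=\left\lceil\frac{2\log(8T_0)}{\log(1+\eps)}\right\rceil.$$

Compose $r$ such relays, where $r\ge0$ is least with $g^rx\ge y$, and lower the final level to $y$. For $x\ge g$ we have $g^r\le gy/x\le y$. So at most $\ell y^\kappa$ outputs are unjammed.
\end{proof}

\subsection{Observing the Principal Players}

Let $k$ be a large power of two. There are $k$ {\em principal} players, each forming its own group. Principal player $i$ has one path for each symbol of a set $\Sigma_i$. These sets are disjoint, and $\Sigma$ is their union. In a routing, let $Z\subseteq\Sigma$ be the set of the $k$ selected symbols.

A {\em probe} for a set $P\subseteq\Sigma$ is a wire of level $k$ written by all principal paths whose symbols are not in $P$. It is clear if $Z\subseteq P$ and jammed if $Z\cap P=\emptyset$. Probes lengthen the principal paths, so we must count them. Let
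$$x_j=k^{2^j},\qquad q_j=x_j^{5\kappa}.$$

\begin{lemma}\label{lem:report}
Let $k$ be large enough, independently of $\Sigma$. For every $j\ge0$ and every map $h:\Sigma\to[q_j]$, there is a gadget that uses $q_j$ probes and has output wires $(w_{h,c})_{c\in[q_j]}$ of level $x_j$ such that:
\begin{itemize}
\item at most $x_j^{2\kappa}$ outputs are unjammed;
\item if $h$ is identically $c$ on $Z$, then $w_{h,c}$ is clear.
\end{itemize}
\end{lemma}

\begin{proof}
For $j=0$, take probes for the sets $h^{-1}(c)$. At most $k$ of these sets meet $Z$.

For the step from $j$ to $j+1$, identify $[q_j]$ with a field $F$ and $[q_{j+1}]$ with $F^2$. For $t\in F$ let $\pi_t(u,v)=u+tv$. Build a separate gadget for each map $\pi_t\circ h$. This uses $q_j^2=q_{j+1}$ probes. For $c\in F^2$ compute
$$\widehat w_c=\bigwedge_{t\in F}w_{\pi_t\circ h,\,\pi_t(c)}.$$
By Lemma~\ref{lem:circuit}, these wires have level at least $\sqrt{x_j}$ if $k$ is large. If $h$ is identically $c$ on $Z$, then $\widehat w_c$ is clear.

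Let $\ell=x_j^{2\kappa}$. Two distinct points of $F^2$ collide under at most one $\pi_t$, and $\binom{\ell+1}2<|F|$. So on any $\ell+1$ points some $\pi_t$ is injective. It follows that at most $\ell$ wires $\widehat w_c$ are unjammed.

Apply Lemma~\ref{lem:relay} with $B=20\kappa$, from level $\sqrt{x_j}$ to level $x_{j+1}$. At most $x_j^{2\kappa}x_{j+1}^{\kappa}=x_{j+1}^{2\kappa}$ outputs are unjammed.
\end{proof}

From now on $k$ is fixed. We apply Lemma~\ref{lem:report} to the maps supplied by the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:split}
For each integer $n\ge2$ there is a family $\HH_n$ of at most $kn^{k+1}\log_2(|\Sigma|+1)+1$ maps $\Sigma\to[n]$ with the following property. For any sequence of $n^{k+1}$ pairwise disjoint, possibly empty, subsets of $\Sigma$ of size at most $k$, there is $h\in\HH_n$ such that for every $c\in[n]$, the map $h$ is identically $c$ on one of the subsets.
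\end{lemma}

These maps will give a wire $W_Y$ for each $k$-subset $Y\subseteq\Sigma$, such that $W_Z$ is clear and there are not many pairwise disjoint sets with unjammed wires. Many overlapping sets may still have unjammed wires. The next lemma extracts a short list of single symbols.

\begin{lemma}\label{lem:extract}
There is an integer $c_k$, depending only on $k$, such that the following holds for every $B$ and all large $x$. Let $|\Sigma|\le x^B$, let $2\le\nu\le x^B$ be an integer, and let $W_Y$ be a wire of level $x$ for each $k$-subset $Y\subseteq\Sigma$. There is a gadget with outputs $(u_a)_{a\in\Sigma}$ of level $\Omega_{k,B}(x)$ that behaves as follows. If $W_Z$ is clear and no $\nu$ pairwise disjoint sets have unjammed wires, then $u_a$ is clear for some $a\in Z$, and at most $\nu^{c_k}$ outputs are unjammed.
\end{lemma}

\begin{proof}
For $0\le j\le2k-1$, let $W^j_Y$ be the output of a buffer on $W_Y$ of level $y_j=100^{\,j-2k+1}x/10$. Then $W_Z^0$ is clear. If $W^j_Y$ is unjammed, then $W_Y$ has value below $10y_j$. In that case $W_Y$ is unjammed, and $W_Y^{j+1}$ is clear if $j<2k-1$.

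An {\em $n$-flower with core $K$} is a sequence of $n$ sets $Y\supseteq K$ of size $k$ whose {\em petals} $Y\setminus K$ are pairwise disjoint. When $|K|=k$, this is the set $K$ repeated $n$ times. Put $n_{2k-1}=\nu$ and $n_j=kn_{j+1}^{k+1}$. For each $K\subseteq\Sigma$ with $|K|\le k$, compute
$$S^j_K=\bigvee_{h\in\HH_{n_j}}\ \bigwedge_{c\in[n_j]}\ \bigvee_{\substack{Y\supseteq K\\ h\equiv c\text{ on }Y\setminus K}}W^j_Y.$$
These wires have three properties.
\begin{itemize}
\item[(a)] If $K$ is the core of an $n_j^{k+1}$-flower whose wires $W^j_Y$ are clear, then $S^j_K$ is clear. This follows from Lemma~\ref{lem:split}.
\item[(b)] If $S^j_K$ is unjammed, then $K$ is the core of an $n_j$-flower whose wires $W^j_Y$ are unjammed, because petals with different values of $c$ are disjoint. If $j<2k-1$, the wires $W^{j+1}_Y$ of this flower are clear, and so is $S^{j+1}_K$ by (a).
\item[(c)] $S^j_\emptyset$ is jammed. This follows from (b), since $n_j\ge\nu$.
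\end{itemize}
Let $\neg S$ be the output of an inverter on $S$, at one tenth of the level of $S$. For nonempty $K$ and even $j\le2k-2$, compute
$$R^j_K=S^j_K\wedge\bigwedge_{K'\subsetneq K}\neg S^{j+1}_{K'},\qquad\text{and then}\qquad u_a=\bigvee_{j}\ \bigvee_{K\ni a}R^j_K.$$
All circuits have size polynomial in $x$, so Lemma~\ref{lem:circuit} gives outputs of level $\Omega_{k,B}(x)$.

{\em Some symbol of $Z$ is clear.} We maintain an even $j$ and a nonempty $K\subseteq Z$ such that $S^j_K$ is clear and $|K|\le k-j/2$. By (a) we can start with $j=0$ and $K=Z$. If $S^{j+1}_{K'}$ is jammed for all $K'\subsetneq K$, then $R^j_K$ is clear and we are done. Otherwise take $K'\subsetneq K$ with $S^{j+1}_{K'}$ unjammed. By (c) it is nonempty, so $j\le2k-4$. By (b), $S^{j+2}_{K'}$ is clear, and we continue with $j+2$ and $K'$. The process ends because $K$ shrinks.

{\em Few symbols are unjammed.} Fix an even $j$ and a size $1\le r\le k$, and let $n=n_{j+1}^{k+1}$. The sunflower lemma \cite{ER} states that among more than $r!(n-1)^r$ distinct $r$-sets there are $n$ whose pairwise intersections are all equal. Suppose that more than $k!\,n^k$ sets $K$ of size $r$ have $R^j_K$ unjammed. Take such a sunflower $K_1,\ldots,K_n$ among them, with common intersection $K'\subsetneq K_1$.

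Each $S^j_{K_i}$ is unjammed. By (b), $K_i$ is the core of a $kn$-flower whose wires $W_Y^{j+1}$ are clear. For $i=1,\ldots,n$ in turn, choose a member $Y_i$ of this flower whose petal avoids
$$Y_1\cup\cdots\cup Y_{i-1}\cup K_{i+1}\cup\cdots\cup K_n.$$
This is possible because the union has fewer than $kn$ elements. Then $Y_1,\ldots,Y_n$ is an $n$-flower with core $K'$. By (a), $S^{j+1}_{K'}$ is clear. Hence $R^j_{K_1}$ is jammed, a contradiction.

Summing over $j$ and $r$, at most $k^3k!\,n_0^k$ outputs are unjammed. This is at most $\nu^{c_k}$ for a suitable $c_k$.
\end{proof}

\subsection{A Sum Game without Approximate Nash-routings}

\begin{theorem}[Instability below the threshold]\label{thm:lower}
Let $m\ge2$, $1\le\alpha<\varphi_m$ and $\gamma\ge0$. There is a sum game with $m$ lengths in which every routing $\p$ has a player $i$ and a path $p'_i\in\paths_i$ with
$$pc_i(\p)>\alpha\cdot pc_i(p'_i;\p_{-i})+\gamma.$$
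In particular, the game has no $\alpha$-Nash-routing.
\end{theorem}

\begin{proof}
We may assume $\alpha>1$. First let $\gamma=0$. Fix $k$ as in Lemma~\ref{lem:report}, and let $J$ be large. Asymptotic notation below refers to $J\to\infty$. Put
$$x=x_J,\qquad q=q_J,\qquad \nu=q^{k+1},\qquad X=q^{k+3},\qquad |\Sigma_i|=\nu^{c_k}X^\kappa+1.$$
All of these numbers are bounded by a fixed power of $x$. We attach the following gadgets to the principal players.
\begin{enumerate}
\item For each $h\in\HH_q$, build the gadget of Lemma~\ref{lem:report} with outputs of level $x$.
\item For each $k$-subset $Y\subseteq\Sigma$, let $W_Y$ be the AND of the wires $w_{h,c}$ such that $h\in\HH_q$ is identically $c$ on $Y$. By Lemma~\ref{lem:circuit}, these wires have level $\Omega(x)$.
\item Apply Lemma~\ref{lem:extract} to obtain wires $(u_a)_{a\in\Sigma}$ of level $\Omega(x)$.
\item Apply Lemma~\ref{lem:relay} with $\ell=\nu^{c_k}$ to obtain wires $(u'_a)_{a\in\Sigma}$ of level $X$.
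\item Let $\mu_a$ be the output of an inverter of level $X/10$ on $u'_a$. The principal path with symbol $a$ reads $\mu_a$.
\end{enumerate}
There are $q|\HH_q|=O(q^{k+2}\log q)$ probes, each with $O(1)$ edges. So we can give all principal paths one common length $\lambda=O(q^{k+2}\log q)=o(X)$. This completes a game with $m$ lengths.

Suppose that it has an $\alpha$-Nash-routing. By Lemma~\ref{lem:report}, $W_Z$ is clear. If $\nu$ pairwise disjoint sets had unjammed wires, Lemma~\ref{lem:split} would give a map $h\in\HH_q$ with all $q$ wires $w_{h,c}$ unjammed. This is impossible, because $x^{2\kappa}<q$. So the hypotheses of Lemma~\ref{lem:extract} hold.

Consequently there is a principal player $i$ whose selected symbol $a$ has $u'_a$ clear. Moreover, at most $\nu^{c_k}X^\kappa<|\Sigma_i|$ outputs of step 4 are unjammed, so $u'_{a'}$ is jammed for some $a'\in\Sigma_i$. Thus $\mu_a$ is jammed and $\mu_{a'}$ is clear.

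Player $i$ pays at least $X/10$. A probe edge has congestion at most $3k$ by (W), so the path $a'$ would cost at most $\lambda+3k=o(X)$. For large $J$ this is an $\alpha$-move, a contradiction.

For $\gamma>0$, apply the construction to some $\alpha'\in(\alpha,\varphi_m)$. By taking $k$ large, and then $J$ large, we make all levels as large as we wish. In particular, all paths of non-passive players can be made longer than $\gamma/(\alpha'-\alpha)$. Every $\alpha'$-move then satisfies the stated inequality.
\end{proof}

Since $\varphi_m$ increases to $2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} answer the question of the introduction.

\begin{theorem}[Threshold of sum games]
Let $\alpha\ge1$. Every sum game has an $\alpha$-Nash-routing if and only if $\alpha\ge2$. Every sum game with $m$ lengths has one if and only if $\alpha\ge\varphi_m$.
\end{theorem}

\subsection{Deciding Existence}

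\begin{theorem}[Hardness below the threshold]\label{thm:np}
Fix $m\ge2$ and a rational $\alpha$ with $1\le\alpha<\varphi_m$. It is NP-complete to decide whether a sum game with $m$ lengths and explicitly listed paths has an $\alpha$-Nash-routing.
\end{theorem}

\begin{proof}
Membership in NP is immediate. Let $\R_0$ be a fixed game from Theorem~\ref{thm:lower}, and let $g$ be a sufficiently large integer depending on $\R_0$. We reduce from 3SAT.

For each variable create $2g-1$ players. Each has a true path and a false path, of equal length and with floor $3g$. For each literal and each $g$-subset of the players of its variable, create a wire of level $g$. It is written by those paths of these $g$ players that make the literal true.

Form a signal with one term for each clause and each choice of one wire per literal of that clause. Pass it through a buffer of level $g/10$, and then through an inverter of level $g/100$ with output $w$. Give each non-passive player of $\R_0$ an {\em escape} path, as long as its shortest path, that reads its own edge of $w$. The new game has $m$ lengths and polynomial size.

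Suppose that the formula is satisfiable. Let the variable players unanimously follow a satisfying assignment. They are indifferent between their paths, because of the floors. The signal is jammed. Let all buffer players write and let no inverter player write. By the proof of Lemma~\ref{lem:gates}, these are best responses. Let all non-passive players of $\R_0$ escape. They have congestion $1$ and minimum length. This is an exact Nash-routing.

Suppose that the formula is unsatisfiable, and consider an $\alpha$-Nash-routing. The assignment given by the majorities falsifies some clause. Each literal of this clause has a clear wire, so the signal is clear and $w$ is jammed. For large $g$, nobody escapes. The players of $\R_0$ then form an $\alpha$-Nash-routing of $\R_0$, which is impossible.
\end{proof}

\section{Conclusions}\label{sec:concl}

For sum games with $m$ lengths, the constant $\varphi_m$ separates two regimes. From $\varphi_m$ upward, improvement dynamics always converge. Below it, approximate equilibria may fail to exist, and their existence is hard to decide. Without a bound on $m$, the factor $2$ supplied by max games is optimal.

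Some questions remain. Our unstable games are very large, and we do not know how many players are needed to approach the threshold. The construction uses prescribed path sets, as the model of \cite{BK} allows. Theorem~\ref{thm:upper} still holds when each player may use every path between its endpoints, but we do not know whether it is tight there. Finally, the convergence proof gives no polynomial bound on the number of moves, so the complexity of finding a $\varphi_m$-Nash-routing is not addressed here.

\appendix
\section{Additional Proofs of Section \ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:maj}]
Let $j$ be least with $(3/2)^j\ge2n$. Take an OR of $n+1$ ANDs, each of $2^j$ ORs of $j$ inputs. Choose all these inputs independently and uniformly.

If at least $3/4$ of the inputs are true, each AND is false with probability at most $2^j4^{-j}\le1/2$. The circuit then errs with probability at most $2^{-n-1}$. If at most $1/4$ are true, each AND is true with probability at most $(1-(3/4)^j)^{2^j}\le e^{-2n}$. The circuit then errs with probability at most $(n+1)e^{-2n}<2^{-n}$. A union bound over the $2^n$ assignments gives a correct circuit.
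\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Fix a sequence of $n^{k+1}$ disjoint sets. A uniformly random map is identically $c$ on a given set with probability at least $n^{-k}$, independently for different sets. So the map fails for this sequence with probability at most
$$n(1-n^{-k})^{n^{k+1}}\le ne^{-n}\le1/2.$$
There are at most $(|\Sigma|+1)^{kn^{k+1}}$ sequences. By a union bound, $\lfloor kn^{k+1}\log_2(|\Sigma|+1)\rfloor+1$ independent random maps serve all of them with positive probability.
\end{proof}

\end{document}
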